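\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\THR}{\operatorname{THR}_{\lambda}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\begin{center}
{\bf\LARGE A Short Proof of the Thresholding Bound for\\[1mm]
High-Dimensional Vector Autoregressive Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Inference for high-dimensional vector autoregressive (VAR) models calls for parameter estimators that are accurate in operator norms. Krampe and Paparoditis showed that, if the rows and columns of the parameter matrices are approximately sparse, thresholding turns an entrywise error bound into a bound in every induced $\ell_l$ norm, $1\le l\le\infty$. This paper proves their theorem without separating large coefficients from small ones. Two triangle inequalities bound the error of each coefficient, and a geometric mean of the two bounds can be summed directly. The only other tool is H\"older's inequality. The proof lowers the constant $4+c$ of the theorem to $2^{1-q}(1+c)^q$, and a further observation on signs gives the best possible constant.
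\end{abstract}

\section{Introduction}
A vector autoregression with many component series can be estimated only under structural restrictions, and sparsity is a common choice. Regularized estimators then come with error bounds for single coefficients or single equations; see \cite{kock}, \cite{han} and \cite{wu}. Such bounds give little control over the columns of the error matrix, which matter as soon as autocovariances or spectral densities are computed from the fitted model. Theorem~1 of \cite{kp} closes this gap by a thresholding step, and it is the source of the operator norm rates for the thresholded Lasso and Dantzig estimators in that paper.

The aim here is a simpler proof of this theorem in its full generality. Section~\ref{sec.2} reviews the existing arguments and identifies the ideas that we borrow. Section~\ref{sec.3} states the theorem and discusses its constant, and Section~\ref{sec.4} contains the proofs. The proof of Theorem~\ref{thm.main} needs nothing from the rest of the paper except the definitions.

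The following notation is used throughout. For $l\in[1,\infty]$, $\|x\|_l$ is the $\ell_l$ norm of a vector $x$, and $\|B\|_l=\max_{\|x\|_l=1}\|Bx\|_l$ is the induced norm of a matrix $B=(B_{i,j})$. Thus $\|B\|_1$ is the largest absolute column sum and $\|B\|_\infty$ is the largest absolute row sum. We write $\|B\|_{\max}=\max_{i,j}|B_{i,j}|$ and $x_+=\max(x,0)$. As is usual in sparsity conditions, $0^0=0$. With this convention, $x\mapsto x^q$ is nondecreasing and multiplicative on $[0,\infty)$, and $x=x^{1-q}x^q$, for every $q\in[0,1)$.

The $d$-dimensional VAR$(p)$ model $X_t=\sum_{k=1}^pA_kX_{t-k}+\varepsilon_t$, with white noise $\varepsilon_t$ and $A_k=(A_{k;i,j})\in\R^{d\times d}$, has the stacked parameter matrix
\[
\A=\begin{pmatrix}
A_1&\cdots&A_{p-1}&A_p\\
I_d& & &0\\
 &\ddots& &\vdots\\
 & &I_d&0
\end{pmatrix}\in\R^{dp\times dp}.
\]
The model is stable if all eigenvalues of $\A$ have modulus less than one. Estimators $\hat A_1,\dots,\hat A_p$ are stacked in the same way to form $\hat\A$.

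\section{Different Arguments for Thresholding Bounds}\label{sec.2}
In this section $a$ is a true coefficient, $z$ is its estimate and $\lambda$ is the threshold. The common task is to bound the sum of the thresholding errors along a row by a multiple of $\lambda^{1-q}\sum|a|^q$.

The usual argument comes from covariance estimation. It was given by \cite{bl} for hard thresholding and extended to general rules by \cite{rlz} and \cite{cl}. The coefficients are classified by comparing both $|a|$ and $|z|$ with $\lambda$. Large coefficients are counted, and small ones are summed using $|a|\le\lambda^{1-q}|a|^q$. \cite{kp} carry the argument of \cite{cl} over to VAR models. They obtain four sums, whose bounds add up to the constant $4+c$. This settles $l=1$ and $l=\infty$, and the other norms follow by interpolation. Decompositions of this type are still in use; see \cite{zg}.

Shorter arguments classify the true coefficients only. \cite{cz} bound the error of hard thresholding, with high probability, by a multiple of $\min(|a|,\lambda)$. They sum this bound over a weak $\ell_q$ ball by cutting the ordered coefficients into a head and a tail, and they reach all induced norms through the Riesz--Thorin theorem. \citet[Section~6.5]{wain} treats strict sparsity, $q=0$, by dominating the error entrywise by $2\lambda$ times the adjacency matrix of the support. For $q>0$ he divides each row into its large and its small entries.

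Closest to our proof is the work of \cite{don} on vectors observed with bounded deterministic noise. He noted that if $|z-a|\le\lambda$, then the soft thresholded value of $z$ is at most $|a|$ in modulus and its error is at most $\min(|a|,2\lambda)$. Scalar bounds of this kind, and the inequality $\min(x,y)\le x^{1-q}y^q$, are familiar in wavelet denoising; see \cite{dnpps} for a recent use of a scalar thresholding lemma. The passage from row and column sums to all induced norms is the test of \cite{schur}, with its textbook proof by H\"older's inequality; see \citet[Theorem~6.18]{fol}.

We claim none of these ingredients as new. Our observation is that, for every thresholding function admitted by \cite{kp}, two bounds of Donoho's type hold for \emph{all} coefficients, whatever the sizes of $a$ and $z$. The classification, the counting and the separate tail estimate can therefore be dropped. What remains is one entrywise inequality, \eqref{eq.key} below, which extends the domination by an adjacency matrix from $q=0$ to all $q\in[0,1)$.

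\section{An Error Bound for Thresholded VAR Estimators}\label{sec.3}
For $q\in[0,1)$, the class $\mathcal M(q,s,M,p)$ of \cite{kp} consists of the tuples $(A_1,\dots,A_p)$ that satisfy
\begin{equation}\label{eq.sparse}
\max_{i}\sum_{k=1}^p\sum_{j=1}^d|A_{k;i,j}|^q\le s,
\qquad
\max_{k,j}\sum_{i=1}^d|A_{k;i,j}|^q\le s,
\end{equation}
together with $\max_k\|A_k\|_1\le M$ and $\sum_k\|A_k\|_\infty\le M$. The thresholding functions are those of \cite{cl}. They are the maps $\THR:\R\to\R$ for which, with some constant $c\in(0,\infty)$,
\begin{enumerate}
\item[(T1)] $|\THR(z)|\le c|y|$ whenever $|z-y|\le\lambda$;
\item[(T2)] $\THR(z)=0$ whenever $|z|\le\lambda$;
\item[(T3)] $|\THR(z)-z|\le\lambda$ for every $z$.
\end{enumerate}
Matrices are thresholded entry by entry, and $\THR(\hat\A)$ denotes the stacked matrix formed from $\THR(\hat A_1),\dots,\THR(\hat A_p)$. The next result is Theorem~1 of \cite{kp} with a smaller constant. Their bound is the last expression in \eqref{eq.main}.

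\begin{thm}\label{thm.main}
Let $(A_1,\dots,A_p)\in\mathcal M(q,s,M,p)$, and let $\THR$ satisfy {\rm(T1)--(T3)} with $\lambda=C_1t_n$. On any subset $\Omega_n$ of the sample space on which
\begin{equation}\label{eq.max}
\max_{1\le k\le p}\|A_k-\hat A_k\|_{\max}\le\lambda,
\end{equation}
we have, for all $l\in[1,\infty]$,
\begin{equation}\label{eq.main}
\|\A-\THR(\hat\A)\|_l\le 2^{1-q}(1+c)^q\,s\,\lambda^{1-q}\le(4+c)\,C_1^{1-q}\,s\,t_n^{1-q}.
\end{equation}
\end{thm}

The proof uses neither the bounds involving $M$ nor stability. Nor does it invoke (T2), which is the case $y=0$ of (T1). For the rest of this section let $\lambda>0$. Note that $c\ge1$ necessarily, because $z-\lambda\le\THR(z)\le cz$ for all $z>0$.

Two details of the formulation need a comment. In both we follow the proof given by \cite{kp}. First, they print (T1) without the modulus on the left. The modulus is present in \cite{cl}, from whom they take the condition, and for odd functions the two versions agree. It cannot be omitted when $q>0$. To see this, use soft thresholding for $z\ge0$ and hard thresholding for $z<0$, which satisfies the printed conditions with $c=1$. Let $p=1$, let all entries of $A_1$ equal $-(s/d)^{1/q}$, and subtract $\lambda$ from each entry to get $\hat A_1$. Then $A_1\in\mathcal M(q,s,M,1)$ for large $d$, but thresholding leaves $\hat A_1$ unchanged and the error is $d\lambda$.

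Second, the identity blocks of $\hat\A$ are known and are not thresholded. Thresholding them as well would add to the error matrix $1-\THR(1)$ times a block shift of norm at most one. By (T2) and (T3), $|1-\THR(1)|\le\min(1,\lambda)\le\lambda^{1-q}$. Since $2^{1-q}(1+c)^q\le1+c$, the bound with constant $4+c$ then still holds whenever $s\ge1/3$. Under that reading some restriction on $s$ is unavoidable. If $p\ge2$ and $A_k=\hat A_k=0$ for all $k$, soft thresholding of the identity blocks causes the error $\min(1,\lambda)$, while $s$ may be arbitrarily small.

\subsection{The effect of the thresholding function on the constant}
The factor $1+c$ in \eqref{eq.main} comes from a triangle inequality that ignores signs. The next theorem, which is not needed for Theorem~\ref{thm.main}, shows that nothing else is lost in the proof.

\begin{thm}\label{thm.sharp}
Let $c\ge1$, $q\in[0,1)$, $\lambda>0$ and $\kappa=\max(1,c-1)$.
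\begin{enumerate}
\item[(i)] Under the assumptions of Theorem~\ref{thm.main}, we have on $\Omega_n$, for all $l\in[1,\infty]$,
\begin{equation}\label{eq.sharp}
\|\A-\THR(\hat\A)\|_l\le2^{1-q}\kappa^q\,s\,\lambda^{1-q}.
\end{equation}
\item[(ii)] For all $d$ and $p$ there are $s,M>0$, a function satisfying {\rm(T1)--(T3)}, parameters in $\mathcal M(q,s,M,p)$ and estimates satisfying \eqref{eq.max} such that equality holds in \eqref{eq.sharp} for every $l$.
\item[(iii)] Let $m\ge1$ be an integer, $d\ge2m$, $s=m(2\lambda)^q$ and $M\ge2m\lambda$. For every map $\Phi:\R^{dp\times dp}\to\R^{dp\times dp}$ and every $l\in[1,\infty]$ there are parameters in $\mathcal M(q,s,M,p)$ and estimates satisfying \eqref{eq.max} such that
\[
\|\A-\Phi(\hat\A)\|_l\ge2^{1-q}\,s\,\lambda^{1-q}.
\]
\end{enumerate}
\end{thm}

Soft thresholding, $\sign(z)(|z|-\lambda)_+$, satisfies (T1) with $c=1$. The adaptive Lasso rule $z(1-|\lambda/z|^\nu)_+$, $\nu\ge1$, satisfies it with $c=\nu$, because $1-u^\nu\le\nu(1-u)$ for $u\in[0,1]$. Hence $\kappa=1$ for soft thresholding and for the adaptive Lasso rule with $\nu\le2$. In the situation of (iii), no function of $\hat\A$ has a smaller worst-case error than these rules. This is a statement about what can be deduced from \eqref{eq.max} alone, in the spirit of \cite{don}. It is not a lower bound for estimators that use the whole time series.

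\subsection{Conclusions}
Theorem~\ref{thm.main} reduces to a statement about a single coefficient: its error after thresholding is at most a constant times $\lambda^{1-q}|a|^q$. The sparsity conditions \eqref{eq.sparse} are exactly what is needed to sum this bound along the rows and columns of the stacked matrix. The smallest constant that is valid for all functions satisfying (T1)--(T3) is $2^{1-q}\max(1,c-1)^q$.

\section{Proofs}\label{sec.4}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Fix a point of $\Omega_n$. Let $a=A_{k;i,j}$, $z=\hat A_{k;i,j}$ and $\delta=|a-\THR(z)|$. Since $|z-a|\le\lambda$, the triangle inequality gives $\delta\le2\lambda$ by (T3) and $\delta\le(1+c)|a|$ by (T1). Therefore
\begin{equation}\label{eq.key}
\delta=\delta^{1-q}\,\delta^q\le(2\lambda)^{1-q}(1+c)^q\,|a|^q .
\end{equation}
The matrix $D=\A-\THR(\hat\A)$ has the blocks $A_k-\THR(\hat A_k)$ in its first $d$ rows and is zero elsewhere. By \eqref{eq.key} and \eqref{eq.sparse}, all its absolute row and column sums are at most $K=(2\lambda)^{1-q}(1+c)^qs$. This says that $\|D\|_\infty\le K$ and $\|D\|_1\le K$. For $1<l<\infty$, H\"older's inequality in each row gives
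\[
\|Dx\|_l^l\le\sum_i\Big(\sum_j|D_{i,j}|\Big)^{l-1}\sum_j|D_{i,j}|\,|x_j|^l
\le K^{l-1}\sum_j|x_j|^l\sum_i|D_{i,j}|\le K^l\|x\|_l^l ,
\]
so $\|D\|_l\le K$. Finally, $2^{1-q}(1+c)^q\le\max(2,1+c)<4+c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.sharp}]
(i) Let $a$, $z$ and $\delta$ be as above. If $|z|\le\lambda$, then $\THR(z)=0$. Otherwise the interval $[z-\lambda,z+\lambda]$ contains $a$ and $\THR(z)$ but not $0$. In both cases $a\THR(z)\ge0$, so that $\delta=\big||a|-|\THR(z)|\big|$. Since $0\le|\THR(z)|\le c|a|$, it follows that $\delta\le\kappa|a|$. The preceding proof therefore applies with $\kappa$ in place of $1+c$.

(ii) Define
\[
\THR(z)=\sign(z)\min\big\{c(|z|-\lambda)_+,\ |z|+\lambda\big\}.
\]
Conditions (T1) and (T2) hold because $(|z|-\lambda)_+\le|y|$ whenever $|z-y|\le\lambda$. Condition (T3) holds because, as $c\ge1$, the minimum lies between $|z|-\lambda$ and $|z|+\lambda$.

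Put $a=2\lambda/\kappa$. If $c\le2$, take $z=a-\lambda=\lambda$, so that $\THR(z)=0=a-2\lambda$. If $c>2$, take $z=a+\lambda$. Then $ca=a+2\lambda=z+\lambda$, so that $\THR(z)=a+2\lambda$. Let $A_1=aI_d$, $\hat A_1=zI_d$ and $A_k=\hat A_k=0$ for $k\ge2$, and set $s=a^q$ and $M=a$. All assumptions are satisfied, and both sides of \eqref{eq.sharp} equal $2\lambda$.

(iii) We use the standard two-point argument of optimal recovery. Let $v\in\R^d$ consist of $m$ entries $1$, followed by $m$ entries $-1$ and then zeros, and let $u_i=|v_i|$. Put
\[
\hat A_1=\lambda uu^\top,\qquad A_1^{\pm}=\lambda uu^\top\pm\lambda vv^\top,\qquad A_k^\pm=\hat A_k=0\quad(k\ge2).
\]
Every row and every column of $A_1^\pm$ has at most $m$ nonzero entries, all equal to $2\lambda$. Hence both parameter tuples belong to $\mathcal M(q,s,M,p)$, and both satisfy \eqref{eq.max} with the same estimates. The vector $v$, padded with zeros, is an eigenvector of $\A^+-\A^-$ with eigenvalue $4m\lambda$. Thus $\|\A^+-\A^-\|_l\ge4m\lambda$. By the triangle inequality, at least one of $\A^+$ and $\A^-$ is at distance at least $2m\lambda=2^{1-q}s\lambda^{1-q}$ from $\Phi(\hat\A)$.
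\end{proof}

The model constructed in (ii) is stable if $2\lambda<1$, and those in (iii) are stable if $2m\lambda<1$. So assuming stability does not improve the constants.

\end{document}
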